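# Training Error Limits Double Descent in Random Feature Models: Sharp Laws for General Convex Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which training and test errors random features (RF) regression can exhibit, across sample sizes and penalty strengths, when the strongly convex regularizer is arbitrary. In the proportional limit, attainability of a table of errors reduces to the absence of negative cycles in an explicit matrix. At a fixed penalty this yields sharp laws that involve only the ratio $q^2$ of test error to training error. The ratio never increases with the sample size. The log–log slope of the test error is at most $(q-2)^2/(4q)$, so the test error cannot be rising where it equals four times the training error. If it is at most 100 times the training error, no amount of further data multiplies it by more than $16/9$. Early-stopped gradient flow can violate these laws.

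## 1 Introduction

More data is supposed to help. Double descent shows that it may not: near the interpolation threshold, the test error of least squares grows with the sample size (Hastie et al., 2022). For the RF model this effect was computed under ridge regularization by Mei & Montanari (2022). Bosch et al. (2022) moved to general convex regularization, on the grounds that the implicit regularization of a trained network is unknown and unlikely to be quadratic. Given a regularizer, their equations return two curves, the training error and the test error.

If the regularizer is unknown, the reverse question is just as natural. *Which pairs of curves can any convex regularizer produce?* In particular, does the training error reveal whether more data can hurt? One might expect no constraint, since a convex function of $m$ variables has far more freedom than two scalar curves. We show that the curves are tightly coupled, and we find all the constraints.

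### 1.1 Main results

- We characterize the attainable errors of RF regression under arbitrary strongly convex regularization.
  - Theorem 4.1 reduces the non-Gaussian model to an auxiliary convex problem, without smoothness or separability.
  - Theorem 4.3 gives a necessary and sufficient condition at every width. If the width is free, permutation-symmetric regularizers attain everything.
- Theorem 4.5 and Corollary 4.6 give sharp bounds on future errors in terms of the present ones. They do not involve the regularizer, activation, target, width or noise level.
- For quadratic regularizers, the largest slope of ascent is exactly half the general one when $q\ge2$, and there is no ascent when $q\le2$. We also give an instance of early stopping whose errors no admissible regularizer reproduces.

## 2 Related Works

The Convex Gaussian Min-Max Theorem (CGMT) of Thrampoulidis et al. (2015) gives the errors of a specified regularizer on Gaussian features; see Loureiro et al. (2021) and Bosch et al. (2022). Gaussian replacement was developed by Panahi & Hassibi (2017), Montanari & Saeed (2022), Hu & Lu (2023) and Han & Shen (2023). Yaakoubi et al. (2026) and Zhang et al. (2026) treat non-Gaussian designs with smooth and with general convex regularizers, respectively. Theorem 4.1 belongs to this line of work. It is a tool here, and we prove the version we need.

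The closest regularizer-free results concern a single sample size. Ghosh & Belkin (2022) bound the test error from below in terms of the training error and the width. Bellec (2023) relates the ratio of the two errors to the degrees of freedom. Our constraints link different sample sizes, bound the test error from above, and are sufficient as well as necessary.

On the shape of learning curves, Chen et al. (2021) prescribe ascents and descents by designing the features, and Li & Wei (2021) find multiple descent for $\ell_1$ interpolation. Nakkiran et al. (2021) and Patil et al. (2022) remove ascents by tuning or by modifying the estimator. We keep both the features and the estimator fixed.

Our method uses the description of subgradients by cyclic monotonicity (Rockafellar, 1966). The idea of testing finite data against an unknown convex function comes from revealed preference theory (Afriat, 1967) and from the worst-case analysis of optimization methods (Taylor et al., 2017).

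## 3 Random Features and Preliminaries

Let $\sigma$ be Lipschitz and not affine, scaled so that $\operatorname{Var}\sigma(Z)=1$ for $Z\sim N(0,1)$. Let $W\in\mathbb R^{m\times d}$ have i.i.d. rows $w_j\sim N(0,I_d)$. For $z\sim N(0,I_d)$, the features and their covariance are

$$x=\sigma(Wz/\sqrt d)-\mathbb E_z\,\sigma(Wz/\sqrt d),\qquad R=\mathbb E_z[xx^T].$$

The centering has no effect for odd activations such as tanh. The samples $(z_i,y_i)$ are i.i.d., with

$$y=\langle x,\theta^*\rangle+\nu,\qquad \mathbb E[\nu x]=0,\qquad \mathbb E\nu^2=\sigma_\nu^2>0,\qquad \mathbb E\nu^4=O(1).$$

Independent noise gives the model of Bosch et al. (2022). In general $\nu$ may also contain the part of the target outside the span of the features. With $X$ the $n\times m$ feature matrix, we study

$$\hat\theta=\arg\min_\theta\ \frac1{2n}\|y-X\theta\|^2+\lambda g(\theta),\tag{1}$$

$$\mathcal E_{\rm train}=\frac1n\|y-X\hat\theta\|^2,\qquad \mathcal E_{\rm test}=\sigma_\nu^2+\|R^{1/2}(\hat\theta-\theta^*)\|^2 .$$

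A scale parameter $N$ tends to infinity, with $n=\lfloor\alpha N\rfloor$, $m/N\to\psi\in(0,\infty)$, and $d/m$ tending to a positive constant. We condition on $\theta^*$ and on a realization of the weights for which the following lemma holds.

**Lemma 3.1.** *Almost surely, for all large $N$, we have $cI\preceq R\preceq CI$ and $\max_{i,j}|R_{ij}-\delta_{ij}|\le Cd^{-2/5}$. Moreover, $\tilde x=R^{-1/2}x$ satisfies the Poincaré inequality $\operatorname{Var}f(\tilde x)\le C_P\,\mathbb E\|\nabla f(\tilde x)\|^2$. The constants depend only on $\sigma$ and $\lim d/m$.*

We call $g=g_N:\mathbb R^m\to\mathbb R$ **admissible** if it is strongly convex with a modulus independent of $N$, and its minimizer stays within bounded distance of $\theta^*$. It may depend on $W$ and $\theta^*$, but not on the sample or its size. The modulus may be arbitrarily small. Ridge and the elastic net are admissible for bounded $\|\theta^*\|$.

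We use whitened coordinates:

$$e=R^{1/2}(\theta-\theta^*),\qquad G(e)=g(\theta),\qquad \tau(e)=\sqrt{\sigma_\nu^2+\|e\|^2}.$$

Then $G$ is $\mu$-strongly convex and its minimizer $e_G$ satisfies $\|e_G\|\le K$, for constants $\mu,K>0$.

## 4 Main results

### 4.1 Reduction to an Auxiliary Problem

**Theorem 4.1.** *Let $g$ be admissible, let $\alpha,\lambda>0$, and put $t=\sqrt{\psi/\alpha}$. Let $h$ be uniform on the unit sphere of $\mathbb R^m$ and independent of the data. Define*

$$e_h=\arg\min_e\ \tfrac12\big(\tau(e)-t\langle h,e\rangle\big)_+^2+\lambda G(e),\qquad b_h=\big(\tau(e_h)-t\langle h,e_h\rangle\big)_+ .\tag{2}$$

*Then $\mathcal E_{\rm test}-\tau(e_h)^2\to0$ and $\mathcal E_{\rm train}-b_h^2\to0$ in probability.*

**Remark 4.2.** Since $h$ is independent of the data, both terms in each difference concentrate around their medians. By strong convexity, $e_h$ is locally bounded and locally Lipschitz in $t$, uniformly in $N$. Hence, along a subsequence, the errors converge for all $\alpha$ to deterministic, locally Lipschitz curves $\tau(\alpha)^2$ and $b(\alpha)^2$. We call these *limiting curves*. Appendix A.1 shows that $0<b\le\tau$.

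#### 4.1.1 Proof Sketch

We replace the samples by Gaussian ones in blocks of size $k$. In the dual problem, the features of a block enter through one weighted sum of its $k$ rows. A Stein kernel shows that this sum is nearly Gaussian, and the total error is $O(k^{-1/2})$. The CGMT then gives (2). The proof is in Appendix B.

### 4.2 Attainable Errors

A **table** is a finite list of rows $(\alpha_k,\lambda_k,\tau_k,b_k)$ of positive numbers with $\tau_k\ge\sigma_\nu$. It is **attainable at width $\psi$** if, for every $\varepsilon>0$, a single admissible $g$ gives

$$|\mathcal E_{\rm test}-\tau_k^2|+|\mathcal E_{\rm train}-b_k^2|<\varepsilon\quad\text{at }(\alpha_k,\lambda_k)\text{ for every }k,$$

with probability tending to one. It is **attainable** if this holds when the width, the input dimension and the target may also be chosen, depending on $\varepsilon$, with $\sigma_\nu$ fixed.

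Put

$$\rho_k=\sqrt{\tau_k^2-\sigma_\nu^2},\qquad t_k=\sqrt{\psi/\alpha_k},\qquad \omega_k=\frac{\tau_k-b_k}{t_k},\qquad u_k=\sqrt{\rho_k^2-\omega_k^2}.$$

For a matrix $S$, define

$$C_{kl}(S)=\frac{b_k}{\lambda_k}\left[\frac{\sigma_\nu^2+S_{kl}}{\tau_k}-\sqrt{\frac{\alpha_l}{\alpha_k}}\,(\tau_l-b_l)-b_k\right].\tag{3}$$

We say that $C$ has *no negative cycle* if $C_{k_1k_2}+C_{k_2k_3}+\dots+C_{k_jk_1}\ge0$ for all $k_1,\dots,k_j$.

**Theorem 4.3.**

*(a) Fix the width and the target. A table is attainable at width $\psi$ if and only if $0\le\omega_k\le\min(\rho_k,t_k\tau_k)$ for every $k$, and $C(S)$ has no negative cycle for $S_{kl}=u_ku_l+\omega_k\omega_l$.*

*(b) A table is attainable if and only if $b_k\le\tau_k$ for every $k$, and $C(S)$ has no negative cycle for $S_{kl}=\rho_k\rho_l$. In that case the target can be a multiple of one hidden unit, and $g$ can be independent of $W$ and invariant under permutations and sign changes of the coordinates.*

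**Remark 4.4.** The cycle condition can be checked by a shortest-path algorithm, and it is void for one row. At $n=m$, the condition $\omega\le\rho$ reads $\tau^2-\sigma_\nu^2\ge(\sigma_\nu^2-b^2)^2/(4b^2)$, which is the trade-off found at that width by Ghosh & Belkin (2022). Part (b) shows that extremal behavior does not require a regularizer that knows which unit carries the signal.

#### 4.2.1 Proof Sketch

One vector $h$ serves all rows in (2). Each row then exposes a subgradient of the same function $G$, and cyclic monotonicity gives (3). Conversely, a matrix without negative cycles has potentials, and these define a regularizer that forces every row. The proof is in Appendix A.

### 4.3 Sharp Laws at a Fixed Penalty

Fix $\lambda$ and two sample sizes $\alpha<\alpha'$. Let $(\tau,b)$ and $(\tau',b')$ be the values of the limiting curves there, and put

$$r=\sqrt{\alpha/\alpha'},\qquad q=\tau/b,\qquad q'=\tau'/b'.$$

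Thus $q^2$ is the ratio of test error to training error.

**Theorem 4.5.** *For every admissible regularizer,*

$$(1-r)\left(q-1-\frac{q'-1}{r}\right)\ \ge\ \frac{(b-b')^2}{b\,b'} .\tag{4}$$

*Conversely, any positive $\tau,b,\tau',b'$ with $q'\ge1$ and strict inequality in (4) are attainable for all sufficiently small $\sigma_\nu$, by the symmetric regularizers of Theorem 4.3(b).*

**Corollary 4.6.** *For every admissible regularizer, the following hold.*

*(i) The quantity $\sqrt\alpha\,(q-1)$ is nonincreasing in $\alpha$. In particular, $q$ is nonincreasing, and the test error rises only if the training error rises.*

*(ii) We have*

$$\frac{\tau'}{\tau}\le1+\frac{(1-r)\big(1-r(q-1)\big)^2}{4rq}.\tag{5}$$

*Wherever the slopes $A=\frac{d\log\tau^2}{d\log\alpha}$ and $B=\frac{d\log b^2}{d\log\alpha}$ exist,*

$$A\ \le\ \frac{(B-1)(q-1-B)}{q}\ \le\ \frac{(q-2)^2}{4q}.\tag{6}$$

*(iii) Put $v=\sqrt{q-1}$ and $c_+=(v+\sqrt{v^2+4})/2$. For all $\alpha'>\alpha$,*

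$$\frac{\tau'}{\tau}\le\frac1q\max_{1\le c\le c_+}\big[c^2+(1+cv-c^2)^2\big].\tag{7}$$

*If $q\le10$, then $\tau'^2\le\frac{16}{9}\tau^2$.*

*For each $q>1$, (7) is sharp and (5) is sharp for $r$ close to 1. Hence $(q-2)^2/(4q)$ is the limit of the largest attainable chord slopes as $r\to1$. The constant $16/9$ is sharp.*

**Remark 4.7.** At $q=2$, (6) forbids an ascent. Under the degrees-of-freedom relation $q\approx(1-\mathrm{df}/n)^{-1}$ (Bellec, 2023), this is the point $\mathrm{df}=n/2$. For $q>2$, an ascent requires $B>1$, so the training error must be growing faster than the sample size. The critical value 2 belongs to the normalization (1): if $\lambda\propto n^{-a}$, the bound becomes $A\le(q-2+2a)^2/(4q)$.

#### 4.3.1 Proof Sketch

Inequality (4) is the condition on cycles of length two, with the noise level eliminated by Cauchy–Schwarz. The corollary follows by optimizing over $b'$ and $r$. The proofs are in Appendix C.

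## 5 Examples

### 5.1 Quadratic Regularization

**Proposition 5.1.** *If $g$ is admissible and quadratic, then $A\le(q-2)_+^2/(8q)$. For every $q>2$, some quadratic regularizer gives equality.*

Since $q$ is nonincreasing, ridge regression has a simple certificate. Once its test error is at most four times its training error, more data never hurts again. General convex regularizers can ascend exactly twice as fast when $q>2$, and they can also ascend when $1<q<2$.

### 5.2 Early Stopping

Gradient flow is known to have risk close to that of ridge regression (Ali et al., 2019). In other settings, the solutions of gradient methods cannot be explained by regularizers (Dauber et al., 2020; Razin & Cohen, 2020). Inequality (4) gives a test that needs only four error values.

**Proposition 5.2.** *Let $m=d$ and $\mathbb Ey^2=1$. Run $\dot\theta=X^T(y-X\theta)/n$ from $0$ until time $T=(\log4)/\psi$. There is an absolute constant $\varepsilon_0>0$ such that, for all large $\psi$, no admissible regularizer with fixed $\lambda$ asymptotically matches the resulting training and test errors within $\varepsilon_0$ at both $\alpha=1$ and $\alpha=2$.*

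Both propositions are proved in Appendix D.

## 6 Numerical Values

The table evaluates the bounds; it does not report simulations. The last two columns give the largest factor by which the test error can grow.

| Test/train ratio | Largest slope | Slope bound, quadratic $g$ | After doubling $n$ | At any larger $n$ |
|---|---|---|---|---|
| 2.25 | 0.042 | 0 | 1.059 | 1.778 |
| 4 | 0 | 0 | 1.009 | 1.714 |
| 9 | 0.083 | 0.042 | 1.012 | 1.548 |
| 100 | 1.6 | 0.8 | 1.685 | 1.750 |
| 10,000 | 24.0 | 12.0 | 35.2 | 47.4 |

As $q\to\infty$, (7) shows that the highest possible future peak is $(1+o(1))\,\mathcal E_{\rm test}^2/(256\,\mathcal E_{\rm train})$.

## 7 Conclusions

Convexity alone couples the training and test errors of RF regression, and the cycle condition describes the coupling across sample sizes and penalties completely. A tall peak can lie ahead only if the model already nearly interpolates. The results concern the square loss, a fixed set of features, and strongly convex regularizers in the proportional limit. The bounds hold for separable regularizers, but our extremal examples are not separable, and the sharp constants for that subclass remain open.

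## A Proof of Theorem 4.3

By Theorem 4.1 it suffices to study (2). Throughout, $o(1)$ denotes convergence to zero in probability as $N\to\infty$, with all other parameters fixed.

### A.1 Necessity

**One row.** Write $\tau=\tau(e_h)$ and $\kappa=b_h/(\lambda\tau)$, which is bounded. Optimality in (2) gives

$$\kappa\,(t\tau h-e_h)\in\partial G(e_h).\tag{8}$$

Let $e(\kappa)$ minimize $G(e)+\kappa\|e\|^2/2$, so that $-\kappa e(\kappa)\in\partial G(e(\kappa))$. The curve $\kappa\mapsto e(\kappa)$ is deterministic, bounded by $K$, and $(K/\mu)$-Lipschitz. A finite net therefore shows that $\langle h,e(\kappa)\rangle=o(1)$, uniformly for bounded $\kappa$.

For $\delta=e_h-e(\kappa)$, strong monotonicity of $\partial G$ gives $(\kappa+\mu)\|\delta\|^2\le\kappa t\tau\langle h,\delta\rangle$. Hence

$$-o(1)\le\langle h,e_h\rangle\le\frac{\kappa}{\kappa+\mu}\,t\tau+o(1).\tag{9}$$

In particular, $\tau-t^2b_h/(\lambda\mu)-o(1)\le b_h\le\tau+o(1)$. Thus limiting curves satisfy $0<b\le\tau$.

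**Cycles.** Solve (2) for all rows with the same $h$, and call the solutions $e_k$. For the moment, let $\tau_k$ and $b_k$ be the errors of these solutions. With probability tending to one, every $b_k$ is positive. Then $\omega_k=\langle h,e_k\rangle$ and $\rho_k=\|e_k\|$, and $u_k$ is the norm of the part of $e_k$ orthogonal to $h$. So $|\omega_k|\le\rho_k$, and (9) gives $0\le\omega_k\le t_k\tau_k$ up to $o(1)$.

By (8),

$$G(e_l)-G(e_k)\ \ge\ \frac{b_k}{\lambda_k}\Big\langle t_kh-\frac{e_k}{\tau_k},\,e_l-e_k\Big\rangle=-C_{kl}(S),\qquad S_{kl}=\langle e_k,e_l\rangle .$$

Summing around a cycle shows that $C(S)$ has no negative cycle. The entry $C_{kl}$ increases with $S_{kl}$, and

$$\langle e_k,e_l\rangle\le u_ku_l+\omega_k\omega_l\le\rho_k\rho_l .$$

Both cycle conditions follow. All the conditions are closed, and those of (b) do not involve $\psi$. Letting $N\to\infty$ and then $\varepsilon\to0$ proves necessity in both parts.

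### A.2 A Criterion for Sufficiency

Suppose that $C$ has no negative cycle, and note that $C_{kk}=0$. Let $\gamma_k$ be the least total cost of a path starting at $k$, with the empty path allowed. Then

$$\max_k\,(\gamma_k-C_{kl})=\gamma_l .\tag{10}$$

For an arbitrarily small $\delta>0$, we will construct an admissible $G$ with two properties for each $k$.

**(L)** Uniformly on bounded sets,

$$G(e)\ge\gamma_k+\frac{b_k}{\lambda_k}\Big[b_k-\frac{\sigma_\nu^2+\rho_k\|e\|}{\tau_k}+t_k\langle h,e\rangle\Big]-o(1).$$

**(U)** The minimum in (2) for row $k$ is at most $b_k^2/2+\lambda_k\gamma_k+\delta+o(1)$.

These properties suffice. For $c=\tau(e)-t_k\langle h,e\rangle$ we have

$$\tfrac12c_+^2\ge\tfrac12(c_+-b_k)^2+b_kc-\tfrac12b_k^2 .$$

Adding $\lambda_k$ times (L), evaluating at $e_h$, and using (U) gives

$$\tfrac12(b_h-b_k)^2+b_k\,\eta_k(\|e_h\|)\le\delta+o(1),\qquad \eta_k(\rho)=\sqrt{\sigma_\nu^2+\rho^2}-\frac{\sigma_\nu^2+\rho_k\rho}{\tau_k}.$$

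The function $\eta_k$ is strictly convex and nonnegative, and it vanishes at $\rho_k$. So $(\tau(e_h),b_h)$ is as close to $(\tau_k,b_k)$ as we wish when $\delta$ is small.

Below, $\mathbf u$ denotes the first coordinate vector.

### A.3 Construction for Part (a)

Write $e=(e^{(1)},\bar e)\in\mathbb R\times\mathbb R^{m-1}$, and set

$$G(e)=\max_k\Big\{\gamma_k+\frac{b_k}{\lambda_k}\Big[b_k-\frac{\sigma_\nu^2+u_ke^{(1)}}{\tau_k}+\Big(t_k-\frac{\omega_k}{\tau_k}\Big)\|\bar e\|\Big]\Big\}+\frac\mu2\|e\|^2 .$$

The maximum is convex because $\omega_k\le t_k\tau_k$. It is Lipschitz uniformly in $N$, so the corresponding $g$ is admissible. Property (L) follows from $u_ke^{(1)}+\omega_k\|\bar e\|\le\rho_k\|e\|$ and $\|\bar e\|\ge\langle h,e\rangle-o(1)$.

For (U) in row $l$, take $e=u_l\mathbf u+\omega_lh$. Up to $o(1)$, the loss is $b_l^2/2$ and the $k$th term of the maximum is $\gamma_k-C_{kl}$. By (10), (U) holds with $\delta=O(\mu)$.

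### A.4 Construction for Part (b)

Take $m=d$ and $\theta^*=a\mathbf u$, where $a=\max_k\rho_k$. Define the symmetric norm

$$\mathcal N(\theta)=\min_{\theta=\theta'+\theta''}\ \|\theta'\|_2+m^{-1/4}\|\theta''\|_1 .$$

Its dual norm is $\max(\|\cdot\|_2,\,m^{1/4}\|\cdot\|_\infty)$. Put $\zeta=R^{1/2}h$. By Lemma 3.1, $\|\zeta\|_2=1+o(1)$ and $m^{1/4}\|\zeta\|_\infty=o(1)$. Hence, uniformly for bounded $\theta$,

$$\langle h,e\rangle=\langle\zeta,\theta-\theta^*\rangle\le\mathcal N(\theta)+o(1).\tag{11}$$

By the same lemma, $(R-I)\mathbf u$ has dual norm at most a constant $K_0$ that does not depend on $\psi$. Cauchy–Schwarz gives $\sqrt{R_{11}}\,\|e\|\ge\langle R\mathbf u,\theta^*-\theta\rangle$, and therefore

$$\|e\|\ge\varrho(\theta)-o(1),\qquad\varrho(\theta):=a-\|\theta\|_\infty-K_0\,\mathcal N(\theta).\tag{12}$$

Set

$$g(\theta)=\max_k\Big\{\gamma_k+\frac{b_k}{\lambda_k}\Big[b_k-\frac{\sigma_\nu^2+\rho_k\,\varrho(\theta)}{\tau_k}+t_k\,\mathcal N(\theta)\Big]\Big\}+\frac\mu2\|\theta\|^2 .$$

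This function is strongly convex because $\varrho$ is concave. It has the stated symmetries and does not depend on $W$. It is minimized at $0$, so it is admissible. Property (L) follows from (11) and (12).

For (U) in row $l$, take $\theta=(a-\rho_l)\mathbf u+\omega_l\zeta$, and note that $0\le\omega_l=O(\psi^{-1/2})$. Up to $o(1)$,

$$\mathcal N(\theta)\le\omega_l,\qquad\varrho(\theta)\ge\rho_l-K_0\omega_l,\qquad\|e\|\le\rho_l+O(\psi^{-1/2}),\qquad t_l\langle h,e\rangle=\tau_l-b_l .$$

Thus the loss is at most $b_l^2/2+O(\psi^{-1/2})$, and the $k$th term of the maximum is at most $\gamma_k-C_{kl}+O(\psi^{-1/2})$. By (10), (U) holds with $\delta=O(\mu+\psi^{-1/2})$. Taking $\mu$ small and $\psi$ large completes the proof. ∎

## B Proof of Theorem 4.1

### B.1 Proof of Lemma 3.1

By standard Gaussian tail bounds and Borel–Cantelli, almost surely for large $N$,

$$\|W\|\le2(\sqrt m+\sqrt d),\qquad\max_{i,j}|\langle w_i,w_j\rangle/d-\delta_{ij}|\le d^{-2/5}.$$

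So $z\mapsto x$ has a bounded Lipschitz constant, and the Gaussian Poincaré inequality gives $R\preceq CI$.

Let $Q$ be the matrix of cosines between the $w_j$. Let $D_k$ be the diagonal matrix of the $k$th normalized Hermite coefficients of the functions $\sigma(\|w_j\|\,\cdot/\sqrt d)$. Then

$$R=\sum_{k\ge1}D_kQ^{\circ k}D_k,$$

and every term is positive semidefinite. This gives $|R_{ij}|\le|Q_{ij}|\sqrt{R_{ii}R_{jj}}$. Since $\sigma$ is Lipschitz, $R_{jj}=1+O(d^{-2/5})$, and the entrywise bound follows.

A Lipschitz function that is not affine is not a polynomial, so $\sigma$ has a nonzero Hermite coefficient of some degree $k\ge3$. For this $k$, the matrix $D_k$ approaches a nonzero multiple of $I$, and $\|Q^{\circ k}-I\|=O(md^{-6/5})\to0$. Hence $R\succeq cI$. Finally, $\tilde x$ is a Lipschitz image of $z$ with bounded constant, which gives the Poincaré inequality. ∎

### B.2 Boundedness and Concentration

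For the rest of this appendix, write $x_i$ for the whitened features. Absorb $\lambda$ into $G$ and assume $\min G=0$. Put

$$L(e)=\frac1{2n}\sum_i(\nu_i-\langle x_i,e\rangle)^2,\qquad P=\min_e\,[L(e)+G(e)].$$

We compare with Gaussian samples, in which $x_i\sim N(0,I_m)$ and $\nu_i\sim N(0,\sigma_\nu^2)$ are independent. The following bounds hold for any mixture of the two kinds.

The Poincaré inequality gives $\mathbb E\langle x_i,v\rangle^4\le C\|v\|^4$. Let $e_0$ minimize the objective after any given set of samples is deleted. Comparison with $e_G$ gives $\mu\|e_0-e_G\|^2\le2L(e_G)$, so $\mathbb E\|e_0\|^4\le C$. For a deleted sample $i$, it follows that

$$s_i:=\nu_i-\langle x_i,e_0\rangle\quad\text{satisfies}\quad\mathbb E[s_i^2\mid e_0]=\tau(e_0)^2,\qquad\mathbb Es_i^4\le C.\tag{13}$$

Deleting sample $i$ alone lowers $P$ by an amount between $0$ and $s_i^2/(2n)$. The Efron–Stein inequality then gives $\operatorname{Var}P=O(1/n)$.

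### B.3 Replacing a Block

Fix $k$, delete a block of $k$ samples, and condition on the others. Let $H$ be the remaining objective and $e_0$ its minimizer. Let $f$ be the convex conjugate of $\delta\mapsto n[H(e_0+\delta)-H(e_0)]$. Then $f\ge0$, $f(0)=0$, and $\nabla f$ is $(\mu n)^{-1}$-Lipschitz.

By Fenchel duality, restoring the block raises the optimal value by $J_F(s)/n$, where

$$J_F(s)=\max_{a\in\mathbb R^k}\ \langle a,s\rangle-\tfrac12\|a\|^2-F(a),\qquad F(a)=f\Big(\sum_{i=1}^ka_ix_i\Big).$$

Let $\Psi(a)=\mathbb EF(a)$, the expectation being over the block. Let $\Psi_0(a)=\mathbb Ef(\|a\|\xi)$ with $\xi\sim N(0,I_m)$. Define $J_\Psi$ and $J_{\Psi_0}$ in the same way as $J_F$.

**Step 1: from $F$ to $\Psi$.** The Poincaré inequality tensorizes, and $\|\nabla f(v)\|\le\|v\|/(\mu n)$. Hence

$$\operatorname{Var}F(a)\le\frac{C\,m\|a\|^4}{(\mu n)^2}\to0 .$$

On the ball $\|a\|\le2M$, the function $F$ has Lipschitz constant at most $2M\sum_i\|x_i\|^2/(\mu n)$, whose mean is bounded in $N$. A finite net gives

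$$\mathbb E\sup_{\|a\|\le2M}|F(a)-\Psi(a)|\to0,$$

uniformly over the conditioning. Both $J_F(s)$ and $J_\Psi(s)$ lie in $[0,\|s\|^2/2]$, and both maxima are attained in the ball $\|a\|\le2\|s\|$. By (13), $\mathbb E[\|s\|^2;\|s\|>M]\le Ck^2/M^2$. Letting $N\to\infty$ and then $M\to\infty$ gives

$$\mathbb E|J_F(s)-J_\Psi(s)|\to0 .$$

No independence between $s$ and the block is needed here.

**Step 2: from $\Psi$ to $\Psi_0$.** We follow the construction of Courtade et al. (2019). For a $C^1$ Lipschitz vector field $\phi$, the Poincaré inequality gives

$$|\mathbb E\langle x,\phi(x)\rangle|^2\le C_P\,m\,\mathbb E\|\nabla\phi(x)\|_F^2 .$$

By the Riesz theorem, there is a matrix function $T$ such that $\mathbb E\langle x,\phi(x)\rangle=\mathbb E\langle T(x),\nabla\phi(x)\rangle$ and $\mathbb E\|T\|_F^2\le C_Pm$. Linear fields show that $\mathbb ET=I$.

We may assume $f$ is smooth, by mollification. Put $V_p=\sqrt p\sum_ia_ix_i+\sqrt{1-p}\,\|a\|\xi$. Then

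$$\frac d{dp}\mathbb Ef(V_p)=\frac12\,\mathbb E\Big\langle\nabla^2f(V_p),\ \sum_ia_i^2\,(T(x_i)-I)\Big\rangle .$$

The Hessian has Frobenius norm at most $\sqrt m/(\mu n)$. The matrices $T(x_i)-I$ are independent and centered. Cauchy–Schwarz therefore gives

$$|\Psi(a)-\Psi_0(a)|\le C\|a\|_4^2,$$

with $C$ independent of $k$.

As functions of a single coordinate $a_i$, both $\Psi$ and $\Psi_0$ are convex, and by Jensen's inequality both are minimized at $0$. Clipping $a_i$ to the interval between $0$ and $s_i$ thus cannot decrease either objective. So both maxima may be restricted to $|a_i|\le|s_i|$, and

$$\mathbb E|J_\Psi(s)-J_{\Psi_0}(s)|\le C\,\mathbb E\|s\|_4^2\le C\sqrt k .$$

**Step 3: removing $s$.** By rotation invariance, $J_{\Psi_0}(s)=j(\|s\|^2)$ for a function $j$ that does not depend on the block. The maximizer has norm at most $\|s\|$, so $j$ is 1-Lipschitz. By (13),

$$\mathbb E\,\big|j(\|s\|^2)-j(k\,\tau(e_0)^2)\big|\le C\sqrt k .$$

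The quantity $j(k\,\tau(e_0)^2)$ is the same for both kinds of block. Replacing one block therefore changes $\mathbb EP$ by at most $(C\sqrt k+o(1))/n$, uniformly over the blocks. There are at most $n/k$ blocks, and the leftover samples contribute $O(k/n)$. The total change is $O(k^{-1/2})+o(1)$. Since $k$ is arbitrary and $P$ concentrates, the RF and Gaussian values of $P$ differ by $o(1)$.

### B.4 The Gaussian Problem

We use the CGMT in the following form (Thrampoulidis et al., 2015, Theorem 3). Let $X,\xi,\xi'$ have independent standard Gaussian entries. Let $e$ and $a$ range over compact convex sets, and let $Q(e,a)$ be continuous and convex-concave. Put

$$\Phi=\min_e\max_a\ \langle a,Xe\rangle+Q(e,a),\qquad\varphi=\min_e\max_a\ \|e\|\langle\xi,a\rangle+\|a\|\langle\xi',e\rangle+Q(e,a).$$

Then $\mathbb P(|\Phi-c|>\varepsilon)\le2\,\mathbb P(|\varphi-c|\ge\varepsilon)$ for all $c$ and all $\varepsilon>0$.

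For Gaussian samples, write

$$P=\min_e\max_a\ \frac{\langle a,\nu-Xe\rangle}{\sqrt n}-\frac{\|a\|^2}2+G(e).$$

By comparison with $e_G$, the saddle point lies in balls of a fixed radius $M$ with probability tending to one. Restrict to these balls and apply the CGMT conditionally on $\nu$. Maximizing over the direction of $a$ gives

$$\varphi=\min_{\|e\|\le M}\ \max_{0\le\beta\le M}\ \beta\,\frac{\big\|\nu-\|e\|\xi\big\|-\langle\xi',e\rangle}{\sqrt n}-\frac{\beta^2}2+G(e).$$

With $h=\xi'/\|\xi'\|$, the fraction equals $\tau(e)-t\langle h,e\rangle+o(1)$ uniformly. For large $M$, dropping the $o(1)$ leaves exactly the minimum value $P_h$ in (2). This value is $tM^2$-Lipschitz in $h$, so it concentrates. Hence $P-P_h=o(1)$ for Gaussian samples, and by B.3 also for RF samples.

### B.5 From Values to Errors

We use a perturbation argument, as in Hu & Lu (2023). Let $\ell$ be the loss term in (2). For small $a$ and $c$, multiply the loss by $1+a$ and add $c\|e\|^2$ in both problems. After division by $1+a$, the new regularizer is still strongly convex with a bounded minimizer. So the perturbed values satisfy $P(a,c)-P_h(a,c)=o(1)$.

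Let $\hat e$ be the unperturbed RF solution. Then

$$P(a,c)\le P+aL(\hat e)+c\|\hat e\|^2 .$$

The functions $\ell$ and $\|\cdot\|^2$ are Lipschitz on a ball containing all the auxiliary minimizers. Strong convexity therefore gives

$$P_h(a,c)\ge P_h+a\,\ell(e_h)+c\|e_h\|^2-C(a^2+c^2).$$

Combining these bounds,

$$a\,[L(\hat e)-\ell(e_h)]+c\,[\|\hat e\|^2-\|e_h\|^2]\ge-C(a^2+c^2)-o(1).$$

Take $(a,c)=(\pm\varepsilon,0)$ and $(0,\pm\varepsilon)$, and let $\varepsilon\to0$. Both brackets tend to zero in probability. ∎

## C Proofs of Theorem 4.5 and Corollary 4.6

**Theorem 4.5.** For two rows, the cycle condition of Theorem 4.3(b) is $C_{12}+C_{21}\ge0$. Put $\chi=(\sigma_\nu^2+\rho\rho')/(\tau\tau')$. From (3),

$$\frac{\lambda}{bb'}(C_{12}+C_{21})=(1-r)\Big(q-1-\frac{q'-1}r\Big)-\frac{(b-b')^2}{bb'}-(q+q')(1-\chi).$$

Cauchy–Schwarz gives $\chi\le1$, which proves (4). Conversely, strict inequality in (4) with $q'\ge1$ implies $q>1$. Since $\chi\to1$ as $\sigma_\nu\to0$, the conditions of Theorem 4.3(b) hold for small $\sigma_\nu$. ∎

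**Part (i).** The left side of (4) is nonnegative, so $q'-1\le r(q-1)$.

**Part (ii).** Put $w=q-1$ and $y=b'/b$. Since $\tau'/b=q'y$, inequality (4) is equivalent to

$$\frac{\tau'}b\le(1+rw)\,y-\frac{r\,(y-1)^2}{1-r}.$$

The right side is largest at $y=1+(1+rw)(1-r)/(2r)$. There it equals $q+(1-r)(1-rw)^2/(4r)$, which proves (5).

At equality, $q'=(1+rw)(y+1)/(2y)$. Whenever this exceeds 1, lowering $\tau'$ slightly and applying the converse in Theorem 4.5 proves sharpness. This is the case for $q>1$ and $r$ near 1, and for the entries in Section 6.

For the slopes, allow $\lambda$ to differ between the rows, and let $\Delta$ denote the difference between them. With $\chi\le1$, the two-cycle condition gives

$$-\Delta\Big(\frac b\lambda\Big)\,\Delta\tau+\Delta\Big(\frac b{\lambda\sqrt\alpha}\Big)\,\Delta\big(\sqrt\alpha\,(\tau-b)\big)\ge0 .$$

Take $\lambda\propto\alpha^{-a}$, divide by $(\Delta\log\alpha)^2$, and let $\alpha'\downarrow\alpha$. This gives

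$$-(B+2a)\,qA+(B+2a-1)(q-1+qA-B)\ge0 .$$

Equivalently, $qA\le(B+2a-1)(q-1-B)$, and the right side is at most $(q-2+2a)^2/4$. This proves (6) and the claim in Remark 4.7.

**Part (iii).** Put $v'=\sqrt{q'-1}\le v$ and $c=\sqrt{b'/b}$. By the AM–GM inequality,

$$(1-r)(v^2-v'^2/r)\le(v-v')^2,$$

with equality at $r=v'/v$. So (4) implies $|c-1/c|\le v-v'$.

If $c\le1$, then $\tau'\le\tau$, which is the value of the bound at $c=1$. If $c\ge1$, then $0\le cv'\le1+cv-c^2$. Thus $c\le c_+$, and

$$\tau'/b=c^2+(cv')^2\le\Pi(c):=c^2+(1+cv-c^2)^2 .$$

This proves (7). For sharpness, take $1<c<c_+$, choose $v'>0$ slightly below $v-c+1/c$, and set $r=v'/v$. Then (4) is strict, and Theorem 4.5 applies.

Now let $q\le10$. Since $\Pi'(c)=2(c-v)(2c^2-vc-1)$, there are three cases to check.

- At $c=1$ or $c=v$, we have $\Pi=q$.
- At $c=c_+$, put $x=c^2$. Then $q=x-1+1/x$ and $\Pi/q=(1-x^{-1}+x^{-2})^{-1}\le4/3$. Equality holds at $x=2$, that is, at $q=3/2$.
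- At a root $c\ge1$ of $2c^2-vc-1$, put $x=c^2$. Since $v\le3$, we have $1\le x\le3.2$. Here $\Pi/q=x^2(x+1)/(4x^2-3x+1)$, which is at most $4/3$ exactly when $3x^3-13x^2+12x-4\le0$. On $[1,3.2]$ this cubic first decreases and then increases, and it is negative at both endpoints.

Hence $\tau'/\tau\le4/3$, and the constant is sharp. ∎

## D Example Cases

### D.1 Proof of Proposition 5.1

Up to a constant, $\lambda G(e)=\frac12\langle e-e_G,H(e-e_G)\rangle$ with $H\succeq\lambda\mu I$. With $\kappa=b_h/\tau(e_h)$, optimality in (2) gives

$$e_h=(H+\kappa)^{-1}He_G+t\,\tau(e_h)\,\kappa(H+\kappa)^{-1}h .$$

Along limiting curves, $\kappa\to1/q$. The matrices above are uniformly Lipschitz in $\kappa$, so we may replace $\kappa$ by its limit. Quadratic forms in $h$ then concentrate, and terms linear in $h$ vanish.

Pass to a subsequence along which the empirical spectral distribution of $H^{-1}$ converges to $\pi$, and the spectral measure of $H^{-1}$ at $e_G$ converges to $\pi'$. We obtain the familiar ridge equations

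$$1-\kappa=d_1,\qquad\tau^2(1-d_2)=\sigma_\nu^2+\int\frac{d\pi'(s)}{(1+\kappa s)^2},\qquad d_j=\frac\psi\alpha\int\Big(\frac{\kappa s}{1+\kappa s}\Big)^jd\pi(s).$$

Differentiating the first gives $d\log\kappa/d\log\alpha=d_1/(1-d_2)\ge0$. So the right side of the second is nonincreasing in $\alpha$. Using $d_1d_3\ge d_2^2$,

$$A\le\frac1{1-d_2}\Big[-d_2+\frac{2d_1(d_2-d_3)}{1-d_2}\Big]\le\frac{d_2\,(2d_1-1-d_2)}{(1-d_2)^2}.$$

Put $x=d_2/(1-d_2)\ge0$, and recall that $d_1=1-1/q$. The last expression equals $x(q-2-2x)/q$, which is at most $(q-2)_+^2/(8q)$.

Equality holds when $e_G=0$, $H$ is a multiple of $I$, and $d_2=(q-2)/(q+2)$. Choosing this multiple and the ratio $\psi/\alpha$ realizes any pair with $0<d_2<d_1<1$, including the required one. ∎

### D.2 Proof of Proposition 5.2

Here $X$ is the original feature matrix. For a unit vector $a\in\mathbb R^n$, the norm $\|X^Ta\|$ is a Lipschitz function of $(z_1,\dots,z_n)$ with bounded constant. Its mean square is $\operatorname{tr}R=m(1+o(1))$. Gaussian concentration and a $1/4$-net of the sphere give

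$$\|XX^T/m-I\|=O(\psi^{-1/2})$$

for $\alpha\in\{1,2\}$, with probability tending to one.

The residual at time $T$ is $\exp(-TXX^T/n)\,y$. It differs from $4^{-1/\alpha}y$ by $O(\psi^{-1/2})\|y\|$ in norm. Also $\|\theta(T)\|\le T\|X\|\|y\|/n=O(\psi^{-1/2})$. Hence, up to $O(\psi^{-1/2})$,

$$\tau=\tau'=1,\qquad b=\tfrac14,\qquad b'=\tfrac12 .$$

At these values, with $r=1/\sqrt2$, the left side of (4) is $4-5/\sqrt2<0.47$ and the right side is $1/2$. The violation persists in a fixed neighborhood of these values. By Remark 4.2 and Theorem 4.5, no admissible regularizer has limiting errors in that neighborhood. ∎
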